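# On-Sequence Convergence of Solomonoff's Universal Mixture Implies Off-Sequence Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a universal mixture can converge to the fair coin on the bits that occur without converging on the bits that do not. It cannot, on any binary sequence. The off-sequence error is at most a constant times a geometrically discounted sum of the on-sequence errors so far, where the constant depends only on the mixture. It follows that all universal mixtures converge to the fair coin on the same sequences. The Martin-Löf random members of this set are exactly those along which every lower semicomputable supermartingale converges. None of them computes the halting problem, and there is a weakly 2-random sequence on which every universal mixture fails to converge.

*Keywords:* Solomonoff induction; semimeasures; algorithmic randomness; martingale convergence.

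## 1. Introduction

A sequence predictor reads $\omega_{<n}$ and assigns a probability to each possible next bit. Solomonoff's predictor is a mixture $M$ of all lower semicomputable semimeasures, and on fair coin tosses its predictions tend to $\frac12$ with probability one [11, 14]. Since $M$ is only a semimeasure, its two predictions add up to less than one, and so there are two notions of convergence on an individual sequence. *On-sequence* convergence requires only that the probability of the observed bit tends to $\frac12$. *Off-sequence* convergence requires this of both bits.

Hutter and Muchnik [4] constructed a universal semimeasure that fails to converge on a Martin-Löf random sequence. Miyabe [8] showed that no universal semimeasure fails on a 2-random sequence. The closest work to ours is that of Lattimore and Hutter [6], who proved that every universal mixture fails on some Martin-Löf random sequence. Their proof of off-sequence failure is short, because the missing probability of one component cannot be restored by the others. Their proof of on-sequence failure is a long compression argument tailored to one sequence, because on-sequence errors of different components can cancel. More recently, Bauwens and Kuznetsov [1] bounded the errors of the normalised predictor on bits fixed by a computable pattern. None of these papers determines whether the two notions of convergence differ.

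We show that for universal mixtures and the fair coin they do not. For every universal mixture $M$ there is a constant $C$ such that, for every binary sequence $\omega$ and every $n$,

$$
\Big|M(1-\omega_n|\omega_{<n})-\tfrac12\Big|\;\le\; C\Big(2^{-n}+\sum_{t=1}^{n}2^{t-n}\Big|M(\omega_t|\omega_{<t})-\tfrac12\Big|\Big).
$$

No randomness is assumed. The proof finds inside $M$ a component that rounds the sum of all the other components. Wherever $M$ is missing probability, this rounding prevents $2^nM(\omega_{1:n})$ from staying constant.

Lattimore and Hutter ask about the set $\mathcal C_M$ on which $M$ converges on-sequence, and about the intersection $\mathcal C$ of these sets over all universal lower semicomputable semimeasures. The inequality gives $\mathcal C_M=\mathcal C$ for every universal mixture. It also lets us identify the Martin-Löf random members of $\mathcal C$ by a density property that does not mention prediction. In particular, every universal mixture fails on *every* Martin-Löf random sequence that computes the halting problem, and on some weakly 2-random sequence. For mixtures, this answers the question about weak 2-randomness in the second open problem of [6].

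After fixing notation (Section 2) we prove the inequality (Section 3). We then show that the convergence set does not depend on the mixture, and compare the total errors with those of the normalised mixture (Section 4). The random members of $\mathcal C$ are characterised in Section 5, and the weakly 2-random counterexample is given in Section 6. Section 7 lists what remains open.

## 2. Notation

We mostly follow [6]. Background may be found in [3, 7], and the main symbols are listed in Appendix B.

**Strings.** Let $\mathcal B=\{0,1\}$, and let $\mathcal B^*$ and $\mathcal B^\infty$ be the finite and infinite binary strings. The empty string is $\epsilon$ and the length of $x$ is $\ell(x)$. We write $x\sqsubseteq y$ if $x$ is a prefix of $y$, and $[x]$ for the set of infinite extensions of $x$. Also $\omega_{1:n}:=\omega_1\cdots\omega_n$ and $\omega_{<n}:=\omega_{1:n-1}$. The indicator function is $[\![\cdot]\!]$ and the halting problem is $\emptyset'$.

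**Semimeasures.** For $\nu:\mathcal B^*\to[0,1]$ put

$$\nu^+(x):=\nu(x0)+\nu(x1),\qquad D\nu:=\nu-\nu^+ .$$

Then $\nu$ is a semimeasure if $D\nu\ge0$. We write $\nu(b|x):=\nu(xb)/\nu(x)$. The uniform measure is $\lambda(x):=2^{-\ell(x)}$, and $\lambda(U|x):=\lambda(U\cap[x])/\lambda(x)$ for measurable $U\subseteq\mathcal B^\infty$. We abbreviate lower semicomputable to lsc. The lsc supermartingales are, up to constant factors, the functions $\nu/\lambda$ with $\nu$ an lsc semimeasure.

**Mixtures.** An lsc semimeasure is universal if it dominates every lsc semimeasure up to a constant factor. A *universal mixture* is a sum $M=\sum_iw_i\nu_i$, where $\nu_1,\nu_2,\dots$ effectively enumerates all lsc semimeasures and the weights are positive and uniformly lsc with $\sum_iw_i\le1$. Every universal mixture is universal, but not conversely [13]. **Throughout, $M$ is a universal mixture.** Its *gap* and its normalisation are

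$$g(x):=\frac{DM(x)}{M(x)}=1-M(0|x)-M(1|x),\qquad M_{\rm norm}(b|x):=\frac{M(b|x)}{1-g(x)}.$$

**Errors.** Along a sequence $\omega$ define $g_n:=g(\omega_{1:n})$ and

$$e_n:=\big|M(\omega_n|\omega_{<n})-\tfrac12\big|,\quad \bar e_n:=\big|M(1-\omega_n|\omega_{<n})-\tfrac12\big|,\quad \tilde e_n:=\big|M_{\rm norm}(\omega_n|\omega_{<n})-\tfrac12\big|.$$

The definitions give

$$\bar e_n\le e_n+g_{n-1},\qquad \tilde e_n\le e_n+g_{n-1}.\tag{1}$$

We say that $M$ converges on-sequence if $e_n\to0$, and off-sequence if $e_n+\bar e_n\to0$. For a universal lsc semimeasure $N$ let $\mathcal C_N:=\{\omega:N(\omega_n|\omega_{<n})\to\frac12\}$, and let $\mathcal C:=\bigcap_N\mathcal C_N$.

**Randomness.** A sequence $\alpha$ is $\lambda$-random (Martin-Löf random) if and only if $2^nM(\alpha_{1:n})$ is bounded. It is weakly 2-random if it belongs to no null $\Pi^0_2$ class. Weakly 2-random sequences are $\lambda$-random.

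**Lemma 1.** *The following hold:*

(i) *For every lsc semimeasure $\nu$ there is a rational $w\in(0,1)$ such that $M-w\nu$ is an lsc semimeasure. In particular, $DM\ge wD\nu$.*

(ii) *$0<g(x)<1$ for all $x$.*

(iii) *There is a rational $c\in(0,1)$ such that $g(x)\ge c\,g(xb)$ whenever $M(b|x)\ge\frac14$.*

*Proof.* For (i), write $\nu=\nu_i$ and choose a positive rational $w<w_i$. For (ii), the upper bound holds because $M$ is positive. The lower bound follows from (i) applied to $\nu(y):=[\![y\sqsubseteq x]\!]$, for which $D\nu(x)=1$. For (iii), observe that $DM^+(x)=DM(x0)+DM(x1)$, so $M^+$ is an lsc semimeasure. By (i) we have $DM(x)\ge wDM(xb)$, that is, $g(x)\ge wM(b|x)g(xb)$. Take $c:=w/4$. ∎

Part (i) is the observation behind the off-sequence theorem of [6, Thm. 4]. We fix the constant $c$ of part (iii) from now on.

## 3. On-Sequence and Off-Sequence Convergence

**Theorem 2.** *For every universal mixture $M$ there is a constant $C$ such that, for all $\omega\in\mathcal B^\infty$ and $n\ge1$,*

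$$\max\{g_{n-1},\,g_n,\,\bar e_n\}\;\le\;C\Big(2^{-n}+\sum_{t=1}^n2^{t-n}e_t\Big).$$

**Corollary 3.** *On any binary sequence, a universal mixture converges on-sequence if and only if it converges off-sequence.*

We first describe the idea. Every function $\rho$ with $M^+\le\rho\le M$ is a semimeasure, so a positive gap leaves some freedom in choosing $\rho$. Suppose that $M=w\rho+(1-w)B$, where $\rho$ is obtained by rounding $B$ down to a grid. Then $M$ is a weighted average of a number and its rounding, so it never lies just below a grid point. If the grid is shifted from one length to the next, the excluded zones cover the whole line within a bounded number of steps. Hence $M/\lambda$ must move, and such movement is on-sequence error.

This needs a component that knows its own weight and the rest of the mixture. The use of the recursion theorem to steer a universal object through one of its components is familiar from Kučera and Slaman [5].

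**Lemma 4.** *Suppose that an algorithm turns any rational $w\in(0,1)$ and any program for a positive lsc semimeasure $R$ into a program for an lsc semimeasure $\rho$. Then there is an input for which $M=w\rho+R$.*

*Proof.* Let $\varphi_1,\varphi_2,\dots$ be the standard uniformly lsc list of semimeasures, in which $\varphi_i$ is the function approximated from below by program $i$ whenever that function is a semimeasure [14, 7]. Put $N:=\sum_{i}2^{-i}\varphi_i$. By Lemma 1(i) there is a rational $v\in(0,1)$ such that $M-vN$ is an lsc semimeasure. Hence

$$R_i:=M-v2^{-i}\varphi_i=(M-vN)+v\sum_{j\ne i}2^{-j}\varphi_j$$

is an lsc semimeasure, uniformly in $i$. It is positive because $\lambda$ occurs in the list more than once. Running the algorithm on $(v2^{-i},R_i)$ gives a program that depends computably on $i$. By the recursion theorem, for some $i$ this program approximates the same function as program $i$. For that $i$ we have $\rho=\varphi_i$, as required. ∎

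A single grid would handle gaps of a single size. To obtain a linear bound we use nested grids and round to the coarsest one available.

**Definition 5.** Given a rational $w\in(0,1)$, let

$$Q:=\lceil32/w\rceil,\qquad W:=Q^3,\qquad \Lambda:=Q\big\lceil4(2/c^2)^W\big\rceil,\qquad \gamma_j:=\Lambda^{-j}\quad(j\ge0).$$

For a triple $u=(u_0,u_1,u_2)\in\{0,\dots,Q-1\}^3$ define

$$\theta_u:=\sum_{j\ge0}\frac{u_{j\bmod3}}{Q}\,\gamma_j\in\mathbb Q,\qquad G^u_j:=\theta_u+\gamma_j\mathbb Z.$$

Then $G_0^u\subseteq G_1^u\subseteq\cdots$. The *level* of a point in the union is the least $j$ for which it lies in $G_j^u$. A point $p$ *precedes* $q$ if it has smaller level, or if the levels agree and $p>q$. For reals $a<h$, let $F_u(a,h)$ be the grid point in $[a,h)$ that precedes all the others there. Finally, number the $W$ triples from $0$ to $W-1$ and let $u(x)$ be the triple with number $\ell(x)\bmod W$.

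The elementary properties of $F_u$ are proved in Lemma 17 in the Appendix.

**Definition 6.** Given $w$ and a program for a positive lsc semimeasure $R$, put

$$a(x):=\ln\frac{M^+(x)}{\lambda(x)},\qquad m(x):=\ln\frac{M(x)}{\lambda(x)},\qquad h(x):=\ln\frac{R(x)}{(1-w)\lambda(x)}.$$

Let $a_s(x)$ and $h_s(x)$ be computable non-decreasing rational sequences with limits $a(x)$ and $h(x)$. Define

$$P(x):=\lambda(x)\sup\big\{\exp F_{u(x)}(a_s(x),h_s(x)):\ s\in\mathbb N,\ a_s(x)<h_s(x)\big\},$$

where the supremum of the empty set is $0$, and let

$$\rho:=\max\{M^+,\min\{M,P\}\}.$$

The function $\rho$ is lsc, uniformly in the input. It is a semimeasure because $\rho^+\le M^+\le\rho\le M$. By Lemma 4 we may **fix $w$ and $R$ such that $M=w\rho+R$**. This also fixes $Q$, $W$ and $\Lambda$.

**Lemma 7.** *For every $x$ the point $p(x):=F_{u(x)}(a(x),h(x))$ is defined, and*

$$a(x)\le p(x)<m(x)<h(x),\qquad h(x)-m(x)\ge\ln\Big(1+w\big(1-\exp(p(x)-m(x))\big)\Big).$$

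*Proof.* We suppress the argument $x$. Let $B:=R/(1-w)=\lambda\exp h$, so that $M=w\rho+(1-w)B$. Since $\rho\le M$, we have $B\ge M$, and $M>M^+$ by Lemma 1(ii). Thus $a<h$ and $p$ is defined. By Lemma 17(i,ii) we have $P=\lambda\exp p$, and therefore $M^+\le P<B$.

If $P\ge M$, then $\rho=M$ and so $B=M$, which contradicts $P<B$. Hence $\rho=P<M$, and

$$\frac BM=1+\frac{w}{1-w}\Big(1-\frac PM\Big)\ge1+w\Big(1-\frac PM\Big)>1.$$

Taking logarithms completes the proof. ∎

The next lemma says that $m$ cannot be nearly constant over $W$ steps at which the gaps are comparable.

**Lemma 8.** *Let $x^1,\dots,x^W$ be strings of consecutive lengths and let $\delta:=\min_ig(x^i)$. If $\max_ig(x^i)\le\Lambda\delta/4$, then*

$$\max_im(x^i)-\min_im(x^i)>\frac{\delta}{\Lambda Q}.$$

*Proof.* Since $0<\delta<1$, there is a $k\ge1$ with $\gamma_k\le\delta<\gamma_{k-1}$. Then $\gamma_k>\delta/\Lambda$. If the conclusion fails, we therefore have

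$$|m(x^i)-m(x^1)|<\gamma_k/Q\qquad\text{for all }i.$$

Apply Lemma 17(iii) with $X:=m(x^1)$ and $J:=\{j\ge0:k-2\le j\le k\}$ to obtain a triple $u$. One of our strings, say $x$, has $u(x)=u$. In what follows $a,p,m,h$ and $g$ are evaluated at this $x$.

We have $h-a>m-a=-\ln(1-g)\ge g\ge\gamma_k$. So $[a,h)$ meets $G_k^u$, and the level of $p$ is at most $k$. Let $j$ be the larger of $k-2$ and the level of $p$. Then $j\in J$ and $p\in G^u_j$. By the choice of $u$ there is a $q\in G_j^u$ with

$$m<q<m+4\gamma_j/Q.\tag{2}$$

Since $p<m<q$, we have $q-p\ge\gamma_j$. Therefore $m-p\ge\gamma_j/2$, and as $\gamma_j\le1$,

$$1-\exp(p-m)\ge\gamma_j/4.\tag{3}$$

*Case 1 (the level of $p$ is less than $k-2$).* Then $j=k-2$. Using $a\le p$ and (3),

$$g=1-\exp(a-m)\ge\gamma_{k-2}/4=\Lambda\gamma_{k-1}/4>\Lambda\delta/4,$$

which contradicts the hypothesis.

*Case 2 (the level of $p$ is $j$).* Here

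$$h-m\overset{(a)}{\ge}\ln(1+w\gamma_j/4)\overset{(b)}{\ge}w\gamma_j/8\overset{(c)}{\ge}4\gamma_j/Q\overset{(d)}{>}q-m,$$

where (a) is Lemma 7 with (3), (b) uses $\ln(1+z)\ge z/2$ on $[0,1]$, (c) is the choice of $Q$, and (d) is (2). Hence $q\in[a,h)$. But $q$ has level at most $j$ and $q>p$, so $q$ precedes $p$. This contradicts the definition of $p$. ∎

*Proof of Theorem 2.* Let $C_1:=4W\Lambda Qc^{-W}$. We claim that for $n\ge W$,

$$g_n\le2^{-W}g_{n-W}+C_1E,\qquad\text{where }E:=\max_{n-W<t\le n}e_t.\tag{4}$$

This is immediate if $E>\frac14$ or $g_n\le2^{-W}g_{n-W}$, so assume that neither holds. For $n-W<t\le n$ we then have $M(\omega_t|\omega_{<t})\ge\frac14$, and Lemma 1(iii) gives $g_{t-1}\ge cg_t$. For the same $t$ it follows that

$$c^Wg_n\le g_t\le c^{-W}g_{n-W}<(2/c)^Wg_n.$$

These $W$ gaps are within a factor $(2/c^2)^W\le\Lambda/4$ of each other. By Lemma 8, the values $m(\omega_{1:t})$ for $n-W<t\le n$ vary by more than $c^Wg_n/(\Lambda Q)$. On the other hand, $e_t\le\frac14$ implies

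$$|m(\omega_{1:t})-m(\omega_{<t})|=\big|\ln\big(2M(\omega_t|\omega_{<t})\big)\big|\le4e_t,$$

so they vary by at most $4WE$. Thus $g_n\le C_1E$, which proves (4).

Now let $n\ge0$ and apply (4) $r:=\lfloor n/W\rfloor$ times. Since all gaps are less than one,

$$g_n\le2^{-rW}+C_1\sum_{i=0}^{r-1}2^{-iW}\sum_{n-(i+1)W<t\le n-iW}e_t\;\le\;2^W\Big(2^{-n}+C_1\sum_{t=1}^n2^{t-n}e_t\Big).$$

The bounds on $g_{n-1}$ and $\bar e_n$ follow from this and (1), after enlarging the constant. ∎

Corollary 3 follows because the right-hand side of Theorem 2 tends to zero whenever $e_n$ does.

**Remark 9.** Theorem 2 also holds, with a constant depending on $\mu$, when errors are measured against a computable measure $\mu$ whose conditional probabilities are all at least some rational $\eta>0$. Replace $\lambda$ by $\mu$ in Definition 6, and replace the threshold $\frac14$ by $\eta/2$ in Lemma 1(iii) and in the proof of (4). Lemmas 7 and 8 are unchanged. The increments of $m$ are at most $2e_t/\eta$, so (4) holds with $C_1=2W\Lambda Qc^{-W}/\eta$.

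## 4. Choice of Mixture and Normalisation

Once the gap is known to vanish, convergence can be transferred from $M$ to any universal semimeasure. The transfer uses the geometric mean, a standard device for bounding Hellinger distances [12, 4].

**Theorem 10.** *$\mathcal C_M=\mathcal C$ for every universal mixture $M$. Moreover, if $\omega\in\mathcal C$, then $N(b|\omega_{<n})\to\frac12$ for both bits $b$ and every universal lsc semimeasure $N$.*

*Proof.* Clearly $\mathcal C\subseteq\mathcal C_M$. Let $\omega\in\mathcal C_M$ and let $N$ be universal. By the Cauchy–Schwarz inequality, $\nu:=\sqrt{MN}$ is an lsc semimeasure, and $\nu\ge\kappa M$ for some $\kappa>0$. By Lemma 1(i) there is a $v>0$ such that

$$\frac{g(x)}{v\kappa}\ge\frac{D\nu(x)}{\nu(x)}=1-\sum_{b}\sqrt{M(b|x)N(b|x)}\ge\frac12\sum_b\Big(\sqrt{M(b|x)}-\sqrt{N(b|x)}\Big)^2.$$

By Theorem 2, along $\omega$ the gap tends to $0$ and both predictions of $M$ tend to $\frac12$. Hence so do both predictions of $N$. ∎

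We next compare cumulative errors. At this level neither normalisation nor the choice between the observed and unobserved bit matters.

**Theorem 11.** *For every universal mixture $M$ there is a constant $C'$ such that, for all $\omega$ and $n$, any two of*

$$1+\sum_{t=1}^ne_t,\qquad1+\sum_{t=1}^n\bar e_t,\qquad1+\sum_{t=1}^n\tilde e_t$$

*are within a factor $C'$ of each other.*

*Proof.* Summing Theorem 2 gives

$$\sum_{t=1}^ng_{t-1}\le C\Big(1+2\sum_{t=1}^ne_t\Big).\tag{5}$$

With (1), this bounds the second and third quantities by a multiple of the first.

For the converse, let $d_t:=M(\omega_t|\omega_{<t})-\frac12$ and choose $\kappa>0$ with $M\ge\kappa\lambda$. Then

$$2\sum_{t=1}^nd_t\ge\sum_{t=1}^n\ln(1+2d_t)=\ln\frac{2^nM(\omega_{1:n})}{M(\epsilon)}\ge\ln\kappa.$$

Since $e_t=2\max\{d_t,0\}-d_t$, we obtain $\sum_te_t\le2\sum_t\max\{d_t,0\}+\frac12\ln(1/\kappa)$. Finally, $d_t\le\bar e_t$ because $M$ is a semimeasure, and $d_t\le\tilde e_t$ because normalisation increases both predictions. ∎

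Theorems 6 and 13 of [6] show that errors occur with positive *upper* density on one lsc random sequence built from $M$. We recover both in a stronger form.

**Corollary 12.** *Let $\alpha$ be $\lambda$-random and suppose that the real $0.\alpha$ is lsc. Then there is an $\varepsilon>0$ such that each of the sets $\{n:e_n>\varepsilon\}$, $\{n:\bar e_n>\varepsilon\}$ and $\{n:\tilde e_n>\varepsilon\}$ has positive lower density.*

*Proof.* The function $\nu(x):=\lambda(x)[\![0.x<0.\alpha]\!]$ is an lsc semimeasure, and $D\nu(\alpha_{<n})=2^{-n}$ whenever $\alpha_n=0$. By Lemma 1(i) and the randomness of $\alpha$, the gap $g_{n-1}$ is bounded away from zero at these $n$, which have density $\frac12$. By (5) and Theorem 11, the averages of all three errors have positive lower limit. Since errors are at most $\frac12$, the result follows. ∎

## 5. Martin-Löf Convergence

The set $\mathcal C$ contains sequences that are not $\lambda$-random [6, Prop. 14]. Its random members, however, have an exact description. We will use the following consequence of Theorem 2 and Lemma 1(i). If $\alpha$ is $\lambda$-random and $\nu$ is an lsc semimeasure, then

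$$\alpha\in\mathcal C_M\implies2^nD\nu(\alpha_{<n})\to0.\tag{6}$$

**Theorem 13.** *Let $M$ be a universal mixture and let $\alpha$ be $\lambda$-random. The following are equivalent:*

(i) *$M(\alpha_n|\alpha_{<n})\to\frac12$.*

(ii) *$2^nM(\alpha_{1:n})$ converges.*

(iii) *Every lsc supermartingale converges along $\alpha$.*

(iv) *If $U_1,U_2,\dots$ are uniformly effectively open sets that all contain $\alpha$, then $\lambda(U_n|\alpha_{1:n})\to1$.*

The implication from (i) to (ii) is the surprising one. Condition (i) says only that the ratio of consecutive terms of $2^nM(\alpha_{1:n})$ tends to one, which would ordinarily permit slow oscillation.

*Proof.* We use Ville's inequality: for a semimeasure $\nu$ and $r>0$,

$$\lambda\Big(\bigcup\{[y]:x\sqsubseteq y,\ \nu(y)>r\lambda(y)\}\Big)\le\nu(x)/r.\tag{7}$$

It follows by summing over the minimal such $y$.

*(iii) ⇒ (ii) ⇒ (i).* The first implication is trivial. The second holds because the limit in (ii) is positive and finite.

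*(i) ⇒ (iii).* Let $\nu$ be an lsc semimeasure. The function $f:=\nu/\lambda$ is bounded along $\alpha$. If it does not converge, choose rationals $q,r$ with

$$\liminf_nf(\alpha_{1:n})<q<r<\limsup_nf(\alpha_{1:n}).$$

Let $S$ be the set of strings $x$ that have a prefix $y$ such that $f(y)>r$ and $f(z)>q$ for all $y\sqsubseteq z\sqsubseteq x$. Call $y$ a *witness* for $x$. The set $S$ is recursively enumerable, so

$$\sigma(x):=\lambda\Big(\bigcup\{[z]:x\sqsubseteq z\in S\}\Big)$$

is an lsc semimeasure. It satisfies $\sigma\le\lambda$, with equality on $S$.

Suppose that $x\notin S$. A witness for an extension of $x$ cannot be a prefix of $x$, since it would then be a witness for $x$. It therefore extends $x$, and (7) gives $\sigma(x)\le\nu(x)/r$.

Strings with $f>r$ lie in $S$ and strings with $f\le q$ do not. Hence there are infinitely many $n$ with $\alpha_{<n}\in S$ and $\alpha_{1:n}\notin S$. For each such $n$ we must have $f(\alpha_{1:n})\le q$, and so

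$$D\sigma(\alpha_{<n})\ge2^{-n+1}-2^{-n}-\frac qr2^{-n}=\Big(1-\frac qr\Big)2^{-n}.$$

This contradicts (6).

*(iii) ⇒ (iv).* Replacing $U_n$ by $U_1\cap\dots\cap U_n$, we may assume that the sets decrease. Put $U_0:=\mathcal B^\infty$. Then $x\mapsto\lambda(U_{\ell(x)}|x)$ is an lsc supermartingale, so $\lambda(U_n|\alpha_{1:n})$ converges. Suppose that it is below some rational $q<1$ for all $n\ge n_0$.

For each $x$, enumerate a prefix-free set of extensions of $x$ generating $U_{\ell(x)}\cap[x]$, but stop just before its measure would exceed $q\lambda(x)$. Call the result $V_x$. Put $A_0:=\{\alpha_{1:n_0}\}$ and $A_{k+1}:=\bigcup_{x\in A_k}V_x$. These sets are uniformly enumerable, and $\sum_{x\in A_k}\lambda(x)\le q^k$. The enumeration is never cut short when $x$ is a prefix of $\alpha$ of length at least $n_0$. Hence every $A_k$ contains a prefix of $\alpha$, contradicting the randomness of $\alpha$.

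*(iv) ⇒ (iii).* Let $f=\nu/\lambda$ as above, and let $r$ be rational with $0<r<\limsup_nf(\alpha_{1:n})$. The sets

$$U_n:=\{\omega:f(\omega_{1:t})>r\text{ for some }t\ge n\}$$

are uniformly effectively open and contain $\alpha$. By (7) we have $\lambda(U_n|\alpha_{1:n})\le f(\alpha_{1:n})/r$, so (iv) gives $\liminf_nf(\alpha_{1:n})\ge r$. Thus the lower and upper limits agree. ∎

Condition (iii) with martingales in place of supermartingales is well understood. By a theorem of Andrews, Cai, Diamondstone, Lempp and Miller, a $\lambda$-random sequence satisfies it if and only if it is *density random*, meaning that it has Lebesgue density one in every effectively closed set containing it [9, Thms. 2.4 and 3.3]. Bienvenu, Hölzl, Miller and Nies [2] proved that a $\lambda$-random sequence has positive lower density in all such sets if and only if it does not compute $\emptyset'$. Combining these results with Theorem 13 gives the following.

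**Corollary 14.** *Every $\lambda$-random member of $\mathcal C$ is density random. In particular, no universal mixture converges on any $\lambda$-random sequence that computes $\emptyset'$.*

Being computable *from* $\emptyset'$, as the counterexample in [4] is, does not by itself prevent convergence. The usual construction of such a random sequence shows this.

**Proposition 15.** *$\mathcal C$ contains a $\lambda$-random sequence that is computable from $\emptyset'$.*

*Proof.* The supermartingale $f:=M/\lambda$ is computable from $\emptyset'$. Using this oracle, choose each bit so that $f(\alpha_{1:n+1})<f(\alpha_{1:n})+2^{-n}$. Then $f(\alpha_{1:n})+2^{1-n}$ is positive and decreasing, so $f$ is bounded and converges along $\alpha$. Apply Theorems 13 and 10. ∎

## 6. Non-Convergence on Weakly 2-Random Sequences

Miyabe's theorem says that Martin-Löf randomness relative to $\emptyset'$ guarantees convergence. We now show that Schnorr randomness relative to $\emptyset'$ does not.

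An *order* is a non-decreasing unbounded function $\mathbb N\to\mathbb N$. We use the relativised form of Schnorr's characterisation [3, §7.1]: $\alpha$ is Schnorr random relative to $\emptyset'$ if and only if, for every $\emptyset'$-computable martingale $d$ and $\emptyset'$-computable order $\psi$, we have $d(\alpha_{1:n})<\psi(n)$ for all large $n$. Such sequences are weakly 2-random, because $\emptyset'$ computes the measures of effectively open sets and can therefore cover any null $\Pi^0_2$ class by a Schnorr test.

**Theorem 16.** *There is a sequence $\alpha$ that is Schnorr random relative to $\emptyset'$, and hence weakly 2-random, on which no universal mixture converges on-sequence.*

We make a few bits of $\alpha$ predictable and diagonalise elsewhere, as in the usual separation of Schnorr randomness from computable randomness [10]. The additional step is to put these bits so late that an enumerable tree, without any oracle, can exclude their wrong values.

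*Proof.* Let $M'$ be universal among the semimeasures that are lsc relative to $\emptyset'$, and put $f:=M'/\lambda$. Then $f(\epsilon)\le1$ and $f(xb)\le2f(x)$. Also $f(x0^j)\to\infty$ as $j\to\infty$, because $x0^\infty$ is computable. Every $x$ has a child with $f(xb)\le f(x)$. Call an extension *cautious* if it consists of such steps.

*The tree.* For $k\ge1$ let

$$O_k:=\{\omega:f(\omega_{1:n})>4^k\text{ for some }n\}.$$

Choose prefix-free sets $Y_k$ generating $O_k$ that are uniformly enumerable relative to $\emptyset'$. Their union $Y$ is $\Sigma^0_2$, so there is a decidable predicate $\Phi$ such that $y\in Y$ if and only if $\Phi(y,s)$ holds for all large $s$. For $y\in Y$, let $t(y)$ be the least $t>\ell(y)$ such that $\Phi(y,s)$ holds for all $s\ge t$. The statement "$y\in Y$ and $t(y)=t$" is equivalent to

$$t>\ell(y)\ \wedge\ (\forall s\ge t)\,\Phi(y,s)\ \wedge\ \big(t=\ell(y)+1\ \vee\ \neg\Phi(y,t-1)\big),$$

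which is $\Pi^0_1$. Define

$$T:=\{x:\ x_{t(y)}=0\text{ for all }y\in Y\text{ with }y\sqsubseteq x\text{ and }t(y)\le\ell(x)\}.$$

Membership of $x$ in $T$ requires finitely many $\Pi^0_1$ statements to fail, so $T$ is recursively enumerable. It is also closed under prefixes. Hence $\nu(x):=\lambda(x)[\![x\in T]\!]$ is an lsc semimeasure.

*The sequence.* There are only countably many $\emptyset'$-computable orders. We may therefore choose $n_1<n_2<\cdots$ such that each of them satisfies $\psi(n_k)\ge8^k$ for all large $k$. We build strings $x^1\sqsubseteq x^2\sqsubseteq\cdots$ such that $f\le4^k$ on all prefixes of $x^k$. Start with $x^1:=\epsilon$. Round $k$ has three steps.

1. Extend $x^k$ cautiously until its length is at least $n_k$.
2. Append zeros until $f$ first exceeds $4^k$, and call the result $z$. Then $f(z)\le2\cdot4^k$.
3. Take an infinite cautious extension $\zeta$ of $z$. It lies in $O_k$, so it has a prefix $y^k\in Y_k$. Put $x^{k+1}:=\zeta_{<t(y^k)}0$.

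The string $y^k$ is not a proper prefix of $z$. Otherwise $f\le4^k$ on all its prefixes, and an infinite cautious extension of it would lie in $[y^k]$ but not in $O_k$. Hence $z\sqsubseteq y^k\sqsubseteq x^{k+1}$. The final zero at most doubles $f$, so $f\le4^{k+1}$ on all prefixes of $x^{k+1}$. Let $\alpha$ be the limit of the $x^k$.

*Verification.* By step 1 of round $k+1$, we have $f(\alpha_{1:n})\le4^{k+1}$ whenever $n_k\le n<n_{k+1}$. Thus $f(\alpha_{1:n})/\psi(n)\to0$ for every $\emptyset'$-computable order $\psi$. Every $\emptyset'$-computable martingale is bounded by a multiple of $f$, so $\alpha$ is Schnorr random relative to $\emptyset'$. In particular it is $\lambda$-random.

Since each $Y_k$ is prefix-free, the prefixes of $\alpha$ in $Y$ are exactly the $y^k$. By step 3, all prefixes of $\alpha$ lie in $T$. For $t=t(y^k)$ we have $\alpha_{<t}1\notin T$, and so $D\nu(\alpha_{<t})=2^{-t}$. This happens for infinitely many $t$. By (6), $\alpha\notin\mathcal C_M$ for every universal mixture $M$. ∎

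Weakly 2-random sequences are density random [9, §2.1]. Theorems 13 and 16 therefore show that convergence of all lsc supermartingales is strictly stronger than convergence of all lsc martingales. A $\emptyset'$-computable sequence is never weakly 2-random, so by Proposition 15 this stronger property is incomparable with weak 2-randomness.

## 7. Summary

A universal mixture cannot confine its errors to the bits that do not occur. Measured against the fair coin, its off-sequence error on any sequence is bounded by a constant times its discounted on-sequence errors. The two notions of convergence in [6] therefore coincide, and all universal mixtures have the same convergence set $\mathcal C$. A Martin-Löf random sequence lies in $\mathcal C$ exactly when all lsc supermartingales converge along it. This requirement is strictly stronger than density randomness, and it does not follow from Schnorr randomness relative to the halting problem.

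**Open Problems.**

1. Does $\tilde e_n\to0$ imply $e_n\to0$ for every universal mixture? The converse follows from (1) and Theorem 2, and Theorem 11 gives the equivalence for averages. Our rounding argument does not apply directly, because a drop in $M/\lambda$ at both children of a string is invisible to $M_{\rm norm}$.
2. Does on-sequence convergence imply off-sequence convergence for every computable measure? Remark 9 needs conditional probabilities that are bounded away from zero.
3. Can the discounted sum in Theorem 2 be replaced by a sum over a window of fixed length?

## Appendix A. Technical Results

The point $F_u(a,h)$ exists because the union of the grids is dense and a bounded interval contains finitely many points of each level. It is computable when $a$ and $h$ are rational.

**Lemma 17.** *With the notation of Definition 5, the following hold:*

(i) *If $a<h$, $a'<h'$, $a\le a'$ and $h\le h'$, then $F_u(a,h)\le F_u(a',h')$.*

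(ii) *If $a_s$ and $h_s$ are non-decreasing with limits $a<h$, then $F_u(a_s,h_s)=F_u(a,h)$ for all large $s$.*

(iii) *Let $X\in\mathbb R$ and let $J$ consist of at most three consecutive levels. There is a triple $u$ such that, for every $j\in J$ and every real $m$ with $|m-X|<\gamma_j/Q$, the interval $(m,m+4\gamma_j/Q)$ meets $G^u_j$.*

*Proof.* (i) Call the two points $p$ and $p'$. If $p'<p$, then $a\le a'\le p'<p<h\le h'$. Both points then lie in both intervals, so each precedes the other, which is impossible.

(ii) For each fixed real $q$ and all large $s$, we have $q\in[a_s,h_s)$ if and only if $q\in[a,h)$. This includes the cases $q=a$ and $q=h$, since both sequences converge from below. All the intervals lie in $[a_0,h)$, which contains only finitely many grid points of level at most that of $F_u(a,h)$. For large $s$, the two intervals therefore contain the same points from this finite set.

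(iii) The levels in $J$ are distinct modulo $3$. So we may choose $u$ such that, for each $j\in J$, the fractional part of $u_{j\bmod3}/Q-X/\gamma_j$ lies in $[1/Q,2/Q)$. Since $Q$ divides $\Lambda$,

$$\frac{\theta_u}{\gamma_j}\equiv\frac{u_{j\bmod3}}{Q}+r\pmod 1,\qquad\text{where }0\le r\le\frac1{\Lambda-1}\le\frac1Q.$$

Hence $(\theta_u-m)/\gamma_j$ is congruent modulo $1$ to some $z\in(0,4/Q)$. The point $m+z\gamma_j$ belongs to $G_j^u$, as required. ∎

## Appendix B. Table of Notation

| Symbol | Meaning |
|---|---|
| $\lambda$ | uniform measure |
| $M$, $M_{\rm norm}$ | universal mixture and its normalisation |
| $\nu^+(x)$, $D\nu(x)$ | $\nu(x0)+\nu(x1)$ and $\nu(x)-\nu^+(x)$ |
| $g(x)$, $g_n$ | gap of $M$ at $x$ and at $\omega_{1:n}$ |
| $e_n$, $\bar e_n$, $\tilde e_n$ | errors on the observed bit, on the other bit, and after normalisation |
| $\mathcal C_N$, $\mathcal C$ | on-sequence convergence set of $N$, and the intersection over universal $N$ |
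| $\rho$, $w$, $R$ | rounded component, its weight, and the rest of $M$ |
| $Q$, $W$, $\Lambda$ | shifts per level, window length, and ratio of successive grid spacings |
| $\gamma_j$, $G_j^u$ | spacing and grid at level $j$ |
| $F_u(a,h)$ | first grid point of $[a,h)$ in order of precedence |
| $a$, $p$, $m$, $h$ | logarithms of $M^+/\lambda$, $\rho/\lambda$, $M/\lambda$ and $R/((1-w)\lambda)$ |
| $\emptyset'$ | halting problem |
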